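\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\proj}{\operatorname{proj}}
\newcommand{\Pdim}{\operatorname{Pdim}}

\title{\bf A Short Proof of Generalization Guarantees\\ for PDLP Parameter Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Prasad and Sharma recently bounded the sample complexity of tuning the smoothing and preconditioning parameters of PDLP, a first-order solver for linear programming. We give a simpler proof, which also yields a stronger bound. First, we count the execution paths of a branching computation directly from Khovanskii's classical bound for exponential equations. We then observe that once a few scalars are treated as variables, everything PDLP computes along a path is a polynomial whose degree is linear in the number of iterations. No Pfaffian chain has to be built. For the preconditioner analyzed by Prasad and Sharma, with $n$ variables, $m$ constraints and at most $ST$ iterations, the pseudo-dimension is $O((n+m+ST)^2)$. This lowers the exponent of $ST$ from $4.6$ to $2$ and removes all dependence on the norm of the constraint matrix. With one extra term in the bound, the proof also covers the $\ell_\alpha$-norm preconditioner of their pseudocode, which their analysis does not treat.
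\end{abstract}

\section{Introduction}

Large linear programs (LPs) are increasingly solved by first-order methods, whose matrix-vector products run well on GPUs. A leading example is PDLP~\cite{applegate,cupdlp}, which adds scaling, a line search, averaging and restarts to the primal-dual hybrid gradient (PDHG) method~\cite{chambolle}. Its speed depends on a smoothing parameter $\theta$ and a preconditioning parameter $\alpha$, and one would like to choose these from a sample of instances.

Prasad and Sharma~\cite{ps} showed that a sample of polynomial size suffices. Their main result (Theorem~4.6, stated formally as Theorem~D.1) bounds the pseudo-dimension of the iteration count, as $(\theta,\alpha)$ varies, by
\begin{equation}\label{eq:ps}
O\big((n+m+STB)^2+STB(L+U+m_1)\big).
\end{equation}
Here the LP has $n$ variables, $L+U$ finite variable bounds, and $m$ constraints, of which $m_1$ are inequalities. The numbers $S$ and $T$ limit the outer and inner loops, and $B\ge1$ bounds the length of one line search. Their Theorem~4.6 takes $B=(ST)^{1.3}\widetilde K$, where $\widetilde K$ bounds the logarithm of the spectral norm of the constraint matrix. The proof follows a Pfaffian chain through the solver and then invokes the piecewise-Pfaffian framework of Balcan, Nguyen and Sharma~\cite{bns}.

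\paragraph{Our contributions}
In Section~\ref{sec:pdlp} we prove the bound $O((n+m+ST)^2)$, which implies~\eqref{eq:ps}. We need only the first of the three assumptions of \cite[Theorem~D.1]{ps}, that no row or column of the constraint matrix is zero. The bounds for tuning one parameter follow from the same argument.

The simplification comes from never expressing the iterates as functions of $(\theta,\alpha)$. We keep the scaling factors, primal weights and step sizes as separate variables. A PDHG step is piecewise affine in the current iterate, so it raises the degree in these variables by a constant. Thus there are no derivatives to compute, no closure properties to check, and no exponentially large degrees to track. It is enough to count the variables and the comparisons in a \emph{single run}.

Section~\ref{sec:trees} turns these two counts into a pseudo-dimension bound. Its one-page argument replaces the framework of~\cite{bns}. Beyond calculus it uses only Khovanskii's theorem, on which that framework also rests, and only for ordinary exponentials.

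One point of scope needs care. The proofs in~\cite{ps} define the preconditioner by powers of Euclidean norms, and the statements above concern that definition. The pseudocode in~\cite{ps} uses $\ell_\alpha$-norms instead, a case those proofs do not cover. For it we obtain $O((n+m+\nu+ST)^2)$, where $\nu$ is at most the number of nonzeros of the matrix. This gives~\eqref{eq:ps} whenever $\nu=O(n+m+STB)$. We do not prove~\eqref{eq:ps} for this second preconditioner when $\nu$ is larger.

\paragraph{Related work}
The counting method of Section~\ref{sec:trees} is due to Warren~\cite{warren}, Goldberg and Jerrum~\cite{gj}, and Karpinski and Macintyre~\cite{km}. Appendix~\ref{app:related} gives the origin of each ingredient.

\section{Problem Formulation and Background}\label{sec:background}

An instance is an LP $\min\{\vec c^\top\vec x:\vec G\vec x\ge\vec h,\ \vec A\vec x=\vec b,\ \vec\ell\le\vec x\le\vec u\}$. Stack $\vec G$, which has $m_1$ rows, and $\vec A$ into $\vec K\in\R^{m\times n}$, and stack $\vec h$ and $\vec b$ into $\vec q$. We assume that $\vec K$ has no zero row or column. Let $L$ and $U$ count the finite entries of $\vec\ell$ and $\vec u$, and put $X=\{\vec x:\vec\ell\le\vec x\le\vec u\}$ and $Y=\{\vec y:\vec y_{1:m_1}\ge\vec0\}$. The parameters $\phi=(\theta,\alpha)$ range over a set $\Phi\subseteq\R\times(0,2)$.

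\paragraph{Preconditioning}
The solver first applies Ruiz scaling, which does not involve $\phi$. We mark the resulting data with bars. It then works with
\[
\vec K=\vec D_1\bar{\vec K}\vec D_2,\quad \vec c=\vec D_2\bar{\vec c},\quad \vec q=\vec D_1\bar{\vec q},\quad \vec\ell=\vec D_2^{-1}\bar{\vec\ell},\quad \vec u=\vec D_2^{-1}\bar{\vec u},
\]
where $\vec D_1,\vec D_2$ are diagonal and are given by one of two rules:
\begin{align*}
\text{\emph{power scaling:}}&&(\vec D_1)_{jj}&=\norm{\bar{\vec K}_{j,\cdot}}_2^{2-\alpha},&(\vec D_2)_{ii}&=\norm{\bar{\vec K}_{\cdot,i}}_2^{\alpha};\\
\text{\emph{norm scaling:}}&&(\vec D_1)_{jj}&=\norm{\bar{\vec K}_{j,\cdot}}_{2-\alpha}^{-1/2},&(\vec D_2)_{ii}&=\norm{\bar{\vec K}_{\cdot,i}}_{\alpha}^{-1/2}.
\end{align*}
The first is the rule in the proofs of \cite[Theorems~4.5 and~D.1]{ps}, and the second is the rule in \cite[Algorithm~2]{ps}. For power scaling put $\nu=0$. For norm scaling let $\nu\le nm$ bound the number of distinct nonzero values $|\bar K_{ji}|$ in an instance.

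\paragraph{PDLP}
The solver starts at the origin, or at a point supplied with the instance. The initial step size is $\eta=1/\norm{\vec K}_\infty$. The initial primal weight is $\omega=\norm{\vec c}_2/\norm{\vec q}_2$, or $1$ if either norm is below $10^{-12}$. Iteration $k=1,2,\dots$ is a sequence of \emph{trials} from the current point $(\vec x,\vec y)$. A trial computes
\begin{gather}
\vec x'=\proj_X\big(\vec x-\eta\omega^{-1}(\vec c-\vec K^\top\vec y)\big),\qquad
\vec y'=\proj_Y\big(\vec y+\eta\omega(\vec q-\vec K(2\vec x'-\vec x))\big),\label{eq:step}\\
\bar\eta=\frac{\omega\norm{\vec x'-\vec x}_2^2+\omega^{-1}\norm{\vec y'-\vec y}_2^2}{2(\vec y'-\vec y)^\top\vec K(\vec x'-\vec x)},\label{eq:etabar}\\
\eta'=\min\big\{(1-(k+1)^{-0.3})\bar\eta,\ (1+(k+1)^{-0.6})\eta\big\},\label{eq:eta}
\end{gather}
with $\bar\eta=\infty$ if the denominator is not positive. If $\eta\le\bar\eta$, the trial is \emph{accepted} and the iteration ends at $(\vec x',\vec y')$. Otherwise it is \emph{rejected}. In both cases the next trial uses the step size $\eta'$.

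After each iteration the solver averages the iterates since the last restart, weighted by their step sizes, and checks the termination and restart criteria of Appendix~\ref{app:pdlp}. Restarts divide the run into at most $S$ loops of at most $T$ iterations. Each new loop starts from an iterate or an average. If $(\delta\vec x,\delta\vec y)$ is the change in starting point and both parts have norm above $10^{-12}$, the weight is updated by
\begin{equation}\label{eq:omega}
\omega\leftarrow\exp\Big(\tfrac\theta2\log\norm{\delta\vec y}_2^2-\tfrac\theta2\log\norm{\delta\vec x}_2^2+(1-\theta)\log\omega\Big).
\end{equation}

\paragraph{Generalization}
Let $u_\phi(I)$ be the number of iterations on instance $I$, and let $\cU=\{u_\phi:\phi\in\Phi\}$. (Our proof applies to any utility determined by the instance and the branches taken.) Instances $I_1,\dots,I_N$ are \emph{shattered} if, for some thresholds $\gamma_i$, the comparisons $u_\phi(I_i)>\gamma_i$ have all $2^N$ possible outcomes as $\phi$ varies. The \emph{pseudo-dimension} $\Pdim(\cU)$ is the largest such $N$. With probability $1-\delta$, a sample of size $O((ST/\varepsilon)^2(\Pdim(\cU)+\log(1/\delta)))$ estimates the expected iteration count to within $\varepsilon$ for all $\phi$ at once; see~\cite[Section~2]{ps}.

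\section{Tuning Two Parameters in a Computation Tree}\label{sec:trees}

In this section we bound pseudo-dimension by the resources used along one execution path.

\begin{definition}[Computation tree]
An \emph{$(H,V)$-tree} is a finite rooted tree with input $\phi\in\R^2$, a real output at each leaf, and two kinds of internal node.
\begin{itemize}
\item A \emph{test} has two children and asks whether $P>0$.
\item An \emph{assignment} has one child and creates a variable $z=P/Q$, $z=\exp P$ or $z=\log Q$. An assignment that uses $Q$ must be \emph{guarded}: it lies below the ``yes'' branch of a test $Q>0$.
\end{itemize}
At each node, $P$ and $Q$ are real polynomials of degree at most $V$ in $\phi$ and the variables created above the node. Every path has at most $H$ tests and at most $V$ assignments, where $V\ge2$.
\end{definition}

We use the following case of Khovanskii's bound~\cite{khovanskii}. See \cite[Corollary~3.3]{gv}, or \cite[Theorem~1.2]{ln} for a self-contained proof.

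\begin{theorem}[Khovanskii]\label{thm:kh}
Let $r\le d$ and $\beta\ge1$. A subset of $\R^d$ defined by finitely many polynomial equations of degree at most $\beta$ in $w_1,\dots,w_d,e^{w_1},\dots,e^{w_r}$ has at most $2^{r(r-1)/2}(2\beta)^d(2\beta d+1)^r$ connected components.
\end{theorem}

\begin{lemma}\label{lem:tree}
Suppose that for every instance $I$, some $(H,V)$-tree outputs $u_\phi(I)$ for all $\phi\in\Phi$. Then $\Pdim(\cU)=O(H+V^2)$.
\end{lemma}

\begin{proof}
Let a set $F\subseteq\Phi$ of $2^N$ points shatter $N$ instances. Their trees contain fewer than $N2^H$ tests in total. For a test $v$, let $f_v(\phi)$ be the tested quantity, obtained by carrying out the assignments above $v$ and ignoring the tests. It is smooth on its domain, the open set where these assignments have nonzero divisors and take logarithms of positive numbers. A condition on $f_v$ below includes membership in this domain.

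For each $v$ choose $\varepsilon_v>0$ so small that every positive value of $f_v$ on $F$ is at least $2\varepsilon_v$. Call the two sets $\{f_v=\varepsilon_v\}$ and $\{f_v=2\varepsilon_v\}$ \emph{walls}. For any three distinct tests, the smooth map $(f_v,f_{v'},f_{v''})$ sends an open subset of $\R^2$ to a null set in $\R^3$. So we can choose the $\varepsilon_v$ such that no point lies on three walls.

For $\phi\in F$, define a \emph{cell} $C_\phi\subseteq\R^2$ by one inequality for each test $v$ on the $N$ paths that $\phi$ follows:
\[
f_v\ge2\varepsilon_v\ \text{ if $\phi$ answers yes},\qquad f_v\le\varepsilon_v\ \text{ if $\phi$ answers no}.
\]
Then $\phi\in C_\phi$. The cells are disjoint, because any two points of $F$ part ways at some test. Each cell is also closed. To see this, take a limit point of the cell and go down one of the paths. As long as the variables are defined at that point, they are continuous there, so the inequalities pass to the limit. In particular every guard $Q$ stays positive, so the next variable is defined as well.

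Choose a point of $C_\phi$ at which as many of its inequalities as possible are tight. Let $Z$ be the intersection of the corresponding walls. There are at most two of them, and $Z=\R^2$ if there are none. By maximality, all the other inequalities are strict at every point of $C_\phi\cap Z$. Hence the nonempty set $C_\phi\cap Z$ is both open and closed in $Z$, and so \emph{$C_\phi$ contains a connected component of $Z$}.

It remains to count these components. For each assignment above the at most two tests that define $Z$, introduce unknowns $z,w$ and the equations
\[
wQ=1,\ z=wP;\qquad\text{or}\qquad w=P,\ z=e^w;\qquad\text{or}\qquad e^w=Q,\ z=w,
\]
according to its type. Add the equations of the walls. Counting $\phi$, this system has at most $4V+2$ unknowns, and its degree is at most $V+1$. Its solution set projects onto $Z$, so by Theorem~\ref{thm:kh} the set $Z$ has at most $2^{O(V^2)}$ components. There are at most $(N2^{H+1})^2$ choices of $Z$, and disjoint cells contain different components. Therefore
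\[
2^N\le(N2^{H+1})^2\,2^{O(V^2)},
\]
which gives $N=O(H+V^2)$.
\end{proof}

\section{Tuning PDLP Parameters}\label{sec:pdlp}

We first bound the number of trials in a whole run, and then write PDLP as a tree. Let $\kappa\ge1$ be an upper bound on $\norm{\vec K}_2/\norm{\vec K}_\infty$ for the preconditioned matrices. No entry of $\vec K$ exceeds $\norm{\vec K}_\infty$ in absolute value, so $\kappa=\sqrt{mn}$ is always a valid choice.

\begin{lemma}\label{lem:trials}
Every run makes at most $R$ trials, for some $R\ge ST$ with $R=O(ST+(ST)^{0.3}\log\kappa)$.
\end{lemma}

\begin{proof}
Put $M=ST+1$. The numerator of~\eqref{eq:etabar} is at least $2\norm{\vec x'-\vec x}_2\norm{\vec y'-\vec y}_2$, so $\bar\eta\ge1/\norm{\vec K}_2$. Thus all step sizes are positive, and a rejected one exceeds $1/\norm{\vec K}_2$. By~\eqref{eq:eta}, a rejection multiplies the step size by at most $\exp(-M^{-0.3})$. All acceptances together multiply it by at most $\exp(\sum_{k=1}^{ST}(k+1)^{-0.6})\le\exp(2.5M^{0.4})$. At the $\rho$th rejection we therefore have
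\[
\norm{\vec K}_2^{-1}<\eta\le\norm{\vec K}_\infty^{-1}\exp\big(2.5M^{0.4}-(\rho-1)M^{-0.3}\big).
\]
So $\rho\le1+2.5M^{0.7}+M^{0.3}\log\kappa$. There are at most $ST$ acceptances.
\end{proof}

\begin{lemma}\label{lem:pdlp}
For every instance $I$, the function $\phi\mapsto u_\phi(I)$ is computed on $\Phi$ by an $(H,V)$-tree with
\[
H=O\big(nm+R(L+U+m_1+1)\big),\qquad V=O(n+m+\nu+R).
\]
If $\alpha$ is fixed, the terms $nm$ and $n+m+\nu$ can be dropped.
\end{lemma}

\begin{proof}
The original and the barred data are constants. Once the outcomes of the earlier tests are fixed, the loop counters are constants too, and each clamp, absolute value, minimum or maximum has a known branch.

\emph{Assignments.} We create variables only for the following scalars.
\begin{enumerate}
\item The diagonal entries of $\vec D_1,\vec D_2$ and their reciprocals. Under power scaling, each entry is the exponential of an affine function of $\alpha$. Under norm scaling, we first create $a^\alpha=\exp(\alpha\log a)$ and $a^{2-\alpha}$ for each nonzero value $a=|\bar K_{ji}|$. Then $(\vec D_2)_{ii}=\exp(-\frac1{2\alpha}\log\sum_j|\bar K_{ji}|^\alpha)$ takes three assignments, and likewise $(\vec D_1)_{jj}$.
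\item Each primal weight and its reciprocal. The update~\eqref{eq:omega} takes three logarithms and one exponential. The initial weight is $1$ or $\exp(\frac12\log\norm{\vec c}_2^2-\frac12\log\norm{\vec q}_2^2)$.
\item The initial step size, each finite $\bar\eta$, and the reciprocal of the sum of step sizes in each average.
\end{enumerate}
The first item takes $O(n+m+\nu)$ assignments and the other two take $O(R)$. For $\phi\in\Phi$, all divisors and arguments of logarithms here are positive. So inserting the guards does not change the run.

\emph{Degrees.} Everything else is a polynomial in $\phi$ and these variables. The finite entries of $\vec K,\vec c,\vec q,\vec\ell,\vec u$ have degree at most $2$. By~\eqref{eq:eta}, every step size is a constant multiple of a variable. Hence the step~\eqref{eq:step} raises the degree of the current point by at most $8$, and averaging raises it by at most $2$. All points in the run thus have degree $O(ST)$. We compare norms and KKT errors through their squares. Then every $P$ and $Q$ in a test or assignment is a polynomial of bounded degree in these points, the variables and $\phi$. Its degree is therefore $O(ST)=O(R)$.

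\emph{Tests.} The entries of $\vec K$ have the same signs as those of $\bar{\vec K}$. So $\norm{\vec K}_\infty$ is a maximum of at most $nm$ polynomials and takes at most $nm$ tests. A trial takes $L+U+m_1$ tests for~\eqref{eq:step} and three more. The criteria of Appendix~\ref{app:pdlp} take $O(L+U+m_1+1)$ tests per iteration. Each primal weight takes two tests, and each assignment has at most one guard.

Now merge the runs for all $\phi\in\Phi$ along their common initial segments. Label the end of each run with its iteration count, and close every unused branch with an arbitrary leaf. This is the required tree. If $\alpha$ is fixed, the first item and $\norm{\vec K}_\infty$ are constants and cost nothing.
\end{proof}

\subsection{Main Pseudo-dimension Bounds}

\begin{theorem}[Tuning $\theta$ and $\alpha$, jointly or separately]\label{thm:main}
For every $\Phi\subseteq\R\times(0,2)$,
\[
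\Pdim(\cU)=\begin{cases}O\big((n+m+ST)^2\big)&\text{under power scaling},\\[2pt] O\big((n+m+\nu+ST)^2\big)&\text{under norm scaling}.\end{cases}
\]
If $\alpha$ is fixed, then under either scaling $\Pdim(\cU)=O(R^2+R(L+U+m_1))$, with $R$ as in Lemma~\ref{lem:trials}. All implied constants are absolute.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{lem:tree} to the trees of Lemma~\ref{lem:pdlp}. This gives the last claim directly. For the first, take $\kappa=\sqrt{mn}$. Then $R=O(ST+\log^2(mn))=O(ST+n+m)$, and $L+U+m_1\le2n+m$.
\end{proof}

Since $B\ge1$, the power scaling bound implies~\eqref{eq:ps}, that is, Theorems~4.6 and~D.1 of~\cite{ps}. Fixing $\theta$ gives the pseudo-dimension bound of their Theorem~4.5. For tuning $\theta$ alone, their analysis takes $\norm{\vec K}_\infty\ge1$ and $\log\norm{\vec K}_2\le\widetilde K$ for the matrix in the line search. We may then take $\log\kappa=\widetilde K$. This gives the bound of their Theorem~4.4 with $(ST)^{2.3}\widetilde K$ replaced by $ST+(ST)^{0.3}\widetilde K$.

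\begin{remark}[Nearly linear dependence on $T$]
If at most $E$ assignments on each path are exponentials or logarithms, then Theorem~\ref{thm:kh} applies with $r\le2E$, and the proof of Lemma~\ref{lem:tree} gives $O(H+E^2+V\log V)$. In Lemma~\ref{lem:pdlp} we have $E=O(n+m+\nu+S)$. Hence
\[
\Pdim(\cU)=O\big((n+m+\nu+S)^2+ST(L+U+m_1+\log(2ST))\big).
\]
\end{remark}

\section{Conclusions and Future Research}

We derived the generalization guarantees for PDLP from two counts made along a single run: the comparisons, and the scalars that are not computed by polynomials. Two questions remain. The first is whether the term $\nu$ can be removed under norm scaling. The second is whether the quadratic dependence on the number of restarts is necessary. In our argument it comes only from the factor $2^{r(r-1)/2}$ in Khovanskii's bound.

\begin{thebibliography}{99}\small
\bibitem{ab} M.~Anthony and P.~L. Bartlett. \emph{Neural Network Learning: Theoretical Foundations}. Cambridge University Press, 1999.
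\bibitem{applegate} D.~Applegate, M.~D\'iaz, O.~Hinder, H.~Lu, M.~Lubin, B.~O'Donoghue and W.~Schudy. Practical large-scale linear programming using primal-dual hybrid gradient. \emph{NeurIPS}, 2021.
\bibitem{aw} N.~S. Aybat and J.~Wang. Restarted accelerated primal-dual algorithms with adaptive stepsizes for nonlinear conic constrained convex optimization. arXiv:2605.29291, 2026.
\bibitem{bns} M.-F. Balcan, A.~T. Nguyen and D.~Sharma. Algorithm configuration for structured Pfaffian settings. \emph{Transactions on Machine Learning Research}, 2025. arXiv:2409.04367.
\bibitem{biw} P.~Bartlett, P.~Indyk and T.~Wagner. Generalization bounds for data-driven numerical linear algebra. \emph{COLT}, 2022.
\bibitem{benor} M.~Ben-Or. Lower bounds for algebraic computation trees. \emph{STOC}, 1983.
\bibitem{chambolle} A.~Chambolle and T.~Pock. A first-order primal-dual algorithm for convex problems with applications to imaging. \emph{J. Math. Imaging Vision}, 40:120--145, 2011.
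\bibitem{gv} A.~Gabrielov and N.~Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}. Kluwer, 2004.
\bibitem{gj} P.~W. Goldberg and M.~R. Jerrum. Bounding the Vapnik-Chervonenkis dimension of concept classes parameterized by real numbers. \emph{Machine Learning}, 18:131--148, 1995.
\bibitem{km} M.~Karpinski and A.~Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.}, 54:169--176, 1997.
\bibitem{khovanskii} A.~G. Khovanskii. \emph{Fewnomials}. American Mathematical Society, 1991.
\bibitem{ln} M.~Lotz and A.~Natarajan. Khovanskii's B\'ezout-type theorem for Pfaffian functions: a self-contained proof, and applications. arXiv:2607.29267, 2026.
\bibitem{cupdlp} H.~Lu and J.~Yang. cuPDLP.jl: A GPU implementation of restarted primal-dual hybrid gradient for linear programming in Julia. \emph{Operations Research}, 2025.
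\bibitem{mp} J.~L. Monta\~na and L.~M. Pardo. On the Vapnik-Chervonenkis dimension of computer programs which use transcendental elementary operations. \emph{Ann. Math. Artif. Intell.}, 2009.
\bibitem{nesterov} Yu.~Nesterov. Gradient methods for minimizing composite functions. \emph{Math. Program.}, 140:125--161, 2013.
\bibitem{ps} S.~Prasad and D.~Sharma. Parameter tuning with generalization guarantees for GPU-accelerated linear programming. arXiv:2606.08638, 2026.
\bibitem{warren} H.~E. Warren. Lower bounds for approximation by nonlinear manifolds. \emph{Trans. Amer. Math. Soc.}, 133:167--178, 1968.
\end{thebibliography}

\appendix

\section{Additional Related Work}\label{app:related}

\paragraph{Dimension bounds for programs}
Counting cells through the components of perturbed intersections goes back to Warren~\cite{warren}. Goldberg and Jerrum~\cite{gj} applied his bound to branching programs. Karpinski and Macintyre~\cite{km} combined the method with Khovanskii's theorem and auxiliary variables; see also \cite[Chapters~7 and~8]{ab}. Introducing an unknown for each operation is familiar from Ben-Or~\cite{benor}. Lemma~\ref{lem:tree} is a variant of these arguments, arranged to allow partially defined functions and to charge nothing for evaluating a polynomial. The general bounds for programs with exponential or Pfaffian operations in \cite[Theorem~8.14]{ab} and~\cite{mp} are stated in terms of running time, and one dense PDHG step already takes order $nm$ operations. Charging for degrees and predicates instead of time is the approach of Bartlett, Indyk and Wagner~\cite{biw}, extended to Pfaffian functions in~\cite{bns}.

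\paragraph{First-order methods}
Linear growth of the degree appears in \cite[Lemma~3.1]{ps} for PDHG with a fixed step size and weight. Lemma~\ref{lem:pdlp} shows that it persists in the full solver with the right choice of variables. The inequality $\bar\eta\ge1/\norm{\vec K}_2$ is from~\cite{applegate}, and \cite[Lemma~B.1]{ps} combines it with geometric decay to bound a single line search. Lemma~\ref{lem:trials} amortizes that argument over the run, a standard device for backtracking methods~\cite{nesterov,aw}.

\section{Omitted PDLP Details}\label{app:pdlp}

\subsection{Termination and Restarts}

For a point $(\vec x,\vec y)$, obtain $\vec\lambda$ from $\vec c-\vec K^\top\vec y$ by zeroing each positive entry with $\ell_i=-\infty$ and each negative entry with $u_i=\infty$. With the convention $\infty\cdot0=0$, put
\[
p=\norm{\vec A\vec x-\vec b}_2^2+\norm{(\vec h-\vec G\vec x)^+}_2^2,\qquad
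d=\norm{\vec c-\vec K^\top\vec y-\vec\lambda}_2^2,\qquad
g=\vec q^\top\vec y+\vec\ell^\top\vec\lambda^+-\vec u^\top\vec\lambda^-.
\]
These are polynomials in the point and the data once at most $L+U+m_1$ tests are made. We test the entries of $\vec h-\vec G\vec x$, and those entries of $\vec c-\vec K^\top\vec y$ whose variable has a finite bound.

The squared KKT error is $\omega^2p+\omega^{-2}d+(g-\vec c^\top\vec x)^2$, computed from the preconditioned data. The restart candidate is the current iterate if its error is smaller than that of the average, and the average otherwise. The restart rule compares the error of the candidate with that of the previous candidate, and with $0.2$ and $0.8$ times the error at the start of the loop. It also has a condition on the loop counters alone.

The solver terminates when
\[
p\le\varepsilon_{\mathsf{tol}}^2(1+\norm{\vec q}_2)^2,\qquad
d\le\varepsilon_{\mathsf{tol}}^2(1+\norm{\vec c}_2)^2,\qquad
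|g-\vec c^\top\vec x|\le\varepsilon_{\mathsf{tol}}(1+|g|+|\vec c^\top\vec x|).
\]
These three conditions use the original data, so the first two right-hand sides are constants. They are evaluated at the unscaled iterate, whose coordinates are constant multiples of those of $\vec D_2\vec x$ and $\vec D_1\vec y$. Altogether the criteria make $O(L+U+m_1+1)$ tests per iteration. Each is on a polynomial of bounded degree in the points and the variables of Lemma~\ref{lem:pdlp}.

\subsection{Conventions in the Adaptive Step}

The norm $\norm{\vec K}_\infty$ may be read as the largest absolute entry or as the largest absolute row sum. Our proofs hold for both. We number iterations from $k=1$, since at $k=0$ the first factor in~\eqref{eq:eta} vanishes, which would give zero step sizes and undefined averages.

We also carry the latest step size across a restart, as in~\cite{applegate}. Line~11 of \cite[Algorithm~1]{ps} could instead be read as discarding the last update. Every line search then still starts with $\eta\le\norm{\vec K}_\infty^{-1}\exp(2.5M^{0.4})$, so the bound on $\rho$ in Lemma~\ref{lem:trials} holds for each line search separately. This gives $R=O((ST)^{1.7}+(ST)^{1.3}\log\kappa)$, which is $O((ST)^{1.7}+n+m)$ for $\kappa=\sqrt{mn}$. Theorem~\ref{thm:main} then holds with this $R$ and with $(ST)^{1.7}$ in place of $ST$, still below the power $(ST)^{2.3}$ in~\cite{ps}.

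\end{document}
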